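# No Closed-Form Strategy for Sellers in an Online Auction with a Deadline

Claude

*Autonomous unpublished manuscript*

A seller watches bids that follow a Brownian or geometric Brownian motion, holds a reserve price, and pays for waiting. Without a deadline, the optimal strategy has two explicit thresholds [Guo 2002]. We prove that with a deadline no such formula exists. If the waiting cost (or discount rate) is positive and exceeds the drift, then neither threshold, as a function of the time remaining, satisfies an algebraic differential equation on any interval $(0,\varepsilon)$. The two thresholds satisfy a joint equation of this kind if and only if the drift is zero.

The obstruction holds for every time-homogeneous, one-dimensional, nondegenerate diffusion with smooth coefficients, under standard boundedness and growth conditions. It applies to any threshold that issues from a convex kink of a piecewise smooth payoff, on a side where waiting is strictly costly. All these thresholds share one asymptotic series near the deadline. We show that this series diverges and satisfies no algebraic differential-difference equation.

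Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: Stochastic Processes; K.4.4 [**Computers and Society**]: Electronic Commerce

General Terms: Theory

Additional Key Words and Phrases: Differential transcendence, free boundaries, online auctions, optimal stopping

## 1. INTRODUCTION

Most sales have a deadline. An airline seat must be sold before departure, and a block of bandwidth before its time slot begins. A seller who must answer each bid at once should become less patient as the deadline approaches, and would like a formula that says by how much.

Guo [2002] modeled the bids by a Brownian or geometric Brownian motion and gave the seller a reserve price $l$. With no deadline, she showed that the seller should wait while the bid lies between two explicit constants. She remarked that a closed-form solution is hard to obtain when the horizon is finite. The same difficulty is familiar from American options and from sequential tests of bounded duration [Gapeev and Peskir 2004].

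In this article we prove that there is no closed-form solution, in the sense of algebraic differential equations. This excludes every finite formula built from elementary functions, the normal distribution function, and Bessel or hypergeometric functions, even if inverse functions and indefinite integrals are allowed. When the drift is nonzero, admitting one threshold as a known function does not yield a differential equation for the other.

The cause is the kink of the payoff $\max(x,l)$, and the law of the bids hardly matters. We therefore work with a general smooth diffusion. With time $t$ remaining, a threshold has an expansion in powers of $1/\log(1/t)$ which is the same in every model, up to scaling. The $n$th coefficient of this series has in turn an expansion for large $n$, and that expansion contains arbitrarily high powers of $\log n$. A differential equation would bound those powers.

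Behavior near the deadline has mainly been studied for the American put. The leading term is due to Barles et al. [1995], and to Chevalier [2005] for local volatility. Further terms in the Black–Scholes model were obtained by Goodman and Ostrov [2002] and Chen and Chadam [2007]. The latter is the closest earlier work: our series continues theirs, and the heat potential in Appendix C is the one used in those two papers. The Laplace transform identity below appears in Knessl [2001] and Christensen and Fischer [2023].

Our calculus of large-order coefficients follows Bender [1975] and Borinsky [2018], and is an elementary form of the alien derivative of Écalle [1981]. Flajolet et al. [2005] used forbidden logarithmic terms to exclude *linear* differential equations, and Schadner [2026] excluded linear equations for implied volatility.

Section 2 sets up the problems and defines closed forms. Section 3 presents the general results, and Section 4 applies them to the auction. Section 5 describes their limits. The appendices contain background facts and the longer proofs.

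## 2. MATHEMATICAL FORMULATION

### 2.1 Basic Diffusion Model

Let the bid satisfy $dX_s=\nu(X_s)\,ds+\sigma(X_s)\,dZ_s$, where $Z$ is a standard Brownian motion. Given a discount rate $\rho$, a running cost $c$ and a payoff $g$, the value with time $t$ remaining is

$$V(t,x)=\sup_{\tau\le t}E_x\Big[e^{-\Lambda_\tau}g(X_\tau)-\int_0^\tau e^{-\Lambda_s}c(X_s)\,ds\Big],\qquad \Lambda_s=\int_0^s\rho(X_{s'})\,ds'. \tag{1}$$

The supremum is over stopping times. We assume the following throughout.

**(H1)** The functions $\nu,\sigma,\rho,c$ are $C^\infty$ and bounded on $\mathbb R$, with bounded first derivatives, and $\inf\sigma>0$. The payoff is locally Lipschitz, with $|g|+|g'|\le Ce^{C|x|}$.

**(H2)** The payoff is $C^\infty$ on $[l-\delta,l]$ and on $[l,l+\delta]$ for some $\delta>0$, and $g'(l+)>g'(l-)$.

Away from the kink, waiting loses money at the rate

$$f=c+\rho g-\nu g'-\tfrac12\sigma^2g''.$$

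If $f(l+)>0$, the *upper threshold* is $b(t)=\inf\{x>l:V(t,x)=g(x)\}$. If $f(l-)>0$, the *lower threshold* is $a(t)=\sup\{x<l:V(t,x)=g(x)\}$. We use the word threshold only under the corresponding sign condition. The *scale* of a threshold is

$$\kappa=\frac{\sigma(l)\,\big(g'(l+)-g'(l-)\big)}{\sqrt{8\pi}\;f(l\pm)}. \tag{2}$$

### 2.2 Problem Formulation

The two problems of Guo [2002], with a deadline added, are as follows. In both, $r$ and $\sigma$ are positive constants.

*Problem A.* Let $M_s=x+\theta s+\sigma Z_s$. Find $\sup_{\tau\le t}E[\max(M_\tau,l)-r\tau]$.

*Problem B.* Let $dX_s=\mu X_s\,ds+\sigma X_s\,dZ_s$ with $X_0>0$, and let $l>0$. Find $\sup_{\tau\le t}E[e^{-r\tau}\max(X_\tau,l)]$.

Both satisfy (H1) and (H2), Problem B in the variable $\log X$.

### 2.3 Closed Forms

A smooth function $y$ is *differentially algebraic* on an interval if $P(t,y,y',\dots,y^{(n)})=0$ there for some nonzero complex polynomial $P$. Several functions are *differentially independent* if no nonzero polynomial in $t$, the functions and their derivatives vanishes identically.

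The analytic differentially algebraic functions include all those named in the introduction. They are closed under arithmetic, composition, inversion, differentiation and indefinite integration (see Rubel [1989]). We take this class as the meaning of *closed form*.

An analytic function of two variables is differentially algebraic if its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. The Black–Scholes formula is an example.

## 3. RESULTS

### 3.1 The Universal Series

We first guess the series. Appendix C proves that the guess is right.

Near the kink, after rescaling, the excess $u=V-g$ should satisfy $u_t-u_{xx}=\delta_0-1_{\{0<x<b(t)\}}$. Integrating against $e^{\lambda x-\lambda^2t}$ suggests that

$$\lambda\int_0^\infty e^{-\lambda^2t+\lambda b(t)}\,dt\approx1\qquad(\lambda\to\infty). \tag{3}$$

We try $b=2\sqrt t\,\hat B(\xi)$, where $\xi=-\log\sqrt{4\pi t}$ and

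$$\hat B(\xi)=\sqrt\xi+\frac{W(1/\xi)}{2\sqrt\xi},\qquad W(z)=\sum_{n\ge1}w_nz^n. \tag{4}$$

Write $L=\log\zeta$. With $z=1/\xi$ we have $\hat B(\xi-L)=\sqrt\xi\,H(z,\zeta)$, where

$$H(z,\zeta)=\sqrt{1-zL}+\frac{z}{2\sqrt{1-zL}}\,W\Big(\frac z{1-zL}\Big). \tag{5}$$

Define formal power series $\Phi_j(z)$ by

$$\Phi(z,\zeta)=\zeta\exp\Big(\frac{2\zeta(H-1)}z\Big)=\sum_{j\ge0}\Phi_j(z)(\zeta-1)^j. \tag{6}$$

Let $(a)_j=a(a+1)\cdots(a+j-1)$. Laplace's method turns (3) into

$$\sum_{j\ge0}(\tfrac12)_j\,z^j\,\Phi_{2j}(z)=1. \tag{7}$$

PROPOSITION 1. *Equation (7) has exactly one solution $W\in z\mathbb C[[z]]$, and its coefficients are rational.*

PROOF. Since $\Phi_0=e^W$, the equation reads

$$W=\log\Big(1-\sum_{j\ge1}(\tfrac12)_j\,z^j\Phi_{2j}\Big). \tag{8}$$

The coefficient of $z^n$ on the right is a polynomial in $w_1,\dots,w_{n-1}$ with rational coefficients. □

The recursion gives $w_1=1/2$, $w_2=1/8$ and $w_3=-37/48$. Hence

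$$\hat B^2=\xi+\frac1{2\xi}+\frac1{8\xi^2}-\frac{17}{24\xi^3}+\cdots.$$

In the variable $z$, differentiation in $\xi$ is $\partial=-z^2\,d/dz$. The shift $\xi\mapsto\xi+\gamma$ is $T_\gamma F(z)=F(z/(1+\gamma z))$. The next theorem is proved in Appendix B.

THEOREM 2. *(1) As $n\to\infty$,*

$$w_n\sim-\frac{(n-1)!}{4\sqrt\pi\,n^{5/2}}.$$

*(2) The series $\partial^kT_\gamma W$, for $k\ge0$ and $\gamma\in\mathbb C$, are algebraically independent over $\mathbb C(z)$.*

### 3.2 The Thresholds and the Value

The following theorem, proved in Appendix C, shows that one series describes every threshold.

THEOREM 3. *Assume (H1) and (H2). A threshold of scale $\kappa$ is $C^\infty$ for small $t>0$ and equals*

$$l\pm\sigma(l)\sqrt{2t}\;B\big(\log(\kappa/\sqrt t)\big), \tag{9}$$

*where $B(\xi)$ has the asymptotic expansion $\hat B(\xi)$ as $\xi\to\infty$. The expansion may be differentiated termwise any number of times.*

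We can now prove the main result.

THEOREM 4. *Let $b_1,\dots,b_p$ be upper or lower thresholds of one or several problems satisfying (H1) and (H2), with pairwise distinct scales. Then they are differentially independent on $(0,\varepsilon)$ for every small $\varepsilon>0$. In particular, no threshold is differentially algebraic on such an interval.*

PROOF. Put $\eta=-\frac12\log t$ and $\gamma_\alpha=\log\kappa_\alpha$. By Theorem 3,

$$b_\alpha=l_\alpha+s_\alpha\sqrt t\,y_\alpha(\eta),$$

where $s_\alpha\ne0$ and $y_\alpha$ has the differentiable expansion $\hat B(\eta+\gamma_\alpha)$. The $k$th derivative of $b_\alpha-l_\alpha$ is $t^{1/2-k}$ times a linear combination of $y_\alpha,\dots,y_\alpha^{(k)}$ with constant coefficients. The coefficient of $y_\alpha^{(k)}$ is nonzero, so this substitution is invertible.

A nontrivial relation among the $b_\alpha$ therefore becomes, after multiplication by a power of $\sqrt t$, a finite sum

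$$\sum_{j\ge0}t^{j/2}P_j\big((y_\alpha^{(k)})_{\alpha,k}\big)=0,$$

with polynomials $P_j$ and $P_0\ne0$. Since $\sqrt t=e^{-\eta}$, the term $j=0$ is $O(\eta^{-N})$ for every $N$. Thus $P_0$ vanishes on the formal series $\hat B^{(k)}(\eta+\gamma_\alpha)$.

By (4), these series arise from the $\partial^kT_{\gamma_\alpha}W$ by an invertible triangular affine substitution. Its coefficients are algebraic over $\mathbb C(\eta)$. Algebraic independence persists over an algebraic extension of the ground field, so this contradicts Theorem 2. □

The value has no closed form either. The proof is in Appendix D.

THEOREM 5. *Assume (H1) and (H2), and suppose that $f(l+)>0$ or $f(l-)>0$. For small $\varepsilon>0$, consider the region with $0<t<\varepsilon$ and $x$ between $l$ and the corresponding threshold. There the functions $\partial_x^3V,\partial_x^5V,\partial_x^7V,\dots$ are algebraically independent over $\mathbb C$. In particular, $V$ is not differentially algebraic on that region.*

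*Remark 1.* A smooth invertible change of the variable $x$ changes only the constants $l$ and $\sigma(l)$ in (9). Its nonlinear part adds to $B$ a term that is exponentially small in $\xi$, with all derivatives. The proof of Theorem 5 allows such a change as well. So the results hold for prices as well as log-prices.

## 4. CONSEQUENCES FOR ONLINE SELLERS

By the *drift* we mean $\theta$ in Problem A and $\mu$ in Problem B.

THEOREM 6. *In Problems A and B, the following hold for every small $\varepsilon>0$.*

*(1) For every drift, the lower threshold is not differentially algebraic on $(0,\varepsilon)$, and the value is not differentially algebraic on the region of Theorem 5.*

*(2) If $r$ exceeds the drift, the upper threshold is not differentially algebraic on $(0,\varepsilon)$ either. In this case the two thresholds are differentially independent if and only if the drift is nonzero.*

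PROOF. In both problems the lower threshold has scale $\sigma/(\sqrt{8\pi}\,r)$. The scale of the upper threshold is obtained by replacing $r$ with $r-\theta$ or $r-\mu$. Theorems 4 and 5 give everything except the dependence at zero drift.

If $\theta=0$, write $\max(x,l)=\frac12(x+l)+\frac12|x-l|$. Optional sampling shows that $V-g$ is symmetric about $l$. Hence $a+b=2l$.

If $\mu=0$, put $Y=\log(X/l)$, and let $Q$ be the measure under which $Y$ has no drift. By Girsanov's theorem,

$$E_x\big[e^{-r\tau}\max(X_\tau,l)\big]=\sqrt{xl}\;E^Q\big[e^{-(r+\sigma^2/8)\tau}e^{|Y_\tau|/2}\big].$$

The stopping problem on the right is symmetric in $Y$. Hence $ab=l^2$. □

*Remark 2.* The theorems also cover the Bayes test of two simple hypotheses on a Brownian drift, with finite horizon and a constant positive observation cost. Take $X$ to be the posterior log-odds. The payoff is then minus the terminal risk, and $f(l\pm)$ is the observation cost.

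They also cover the American put in any local volatility model satisfying (H1) in the log-price, provided the interest rate exceeds the dividend yield.

## 5. CONCLUDING REMARKS

The seller's optimal strategy with a deadline is still memoryless, but its thresholds have no closed form. Near the deadline, Equations (8) and (9) give them to any order in $1/\log(1/t)$, although the full series diverges.

Our notion of closed form does not include arbitrary infinite series or definite integrals with a parameter, and nothing here prevents fast numerical approximation. The theorems concern intervals that end at the deadline. This suffices to exclude a formula with finitely many pieces, since one piece must cover such an interval. We have not treated time-dependent coefficients, smooth payoffs, or a side of the kink on which $f(l\pm)\le0$.

## APPENDIX A. STANDARD FACTS

**(F1)** Under (H1), $V$ is continuous and nondecreasing in $t$, with $V(0,\cdot)=g$. For $t>0$, on any open interval where $g$ is smooth, $u=V-g$ belongs to the parabolic Sobolev space $W^{2,1}_{p,\mathrm{loc}}$ for all $p<\infty$. There it satisfies

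$$u_t-\tfrac12\sigma^2u_{xx}-\nu u_x+\rho u=-f1_{\{u>0\}}$$

almost everywhere. See Bensoussan and Lions [1982].

**(F2)** We use the parabolic maximum principle, and the interior and boundary $L^p$ and Schauder estimates. We also use the local maximum estimate: on a half-size backward cylinder, a nonnegative subsolution is at most a constant times its average over the full cylinder. See Lieberman [1996].

**(F3)** Let $F$ be holomorphic off $(-\infty,0]$, with $F=O(|\zeta|^s)$ at $0$ for a real $s$. Then its $N$th Taylor coefficient at $1$ is $O(N^{-s-1})$. For even $N$, the $N$th coefficient of $\zeta^s$ is

$$\frac{\Gamma(N-s)}{\Gamma(-s)\,N!}\sim\frac{N^{-s-1}}{\Gamma(-s)}\Big(1+\sum_{j\ge1}e_j(s)N^{-j}\Big), \tag{10}$$

where the $e_j$ are polynomials. This expansion is locally uniform in $s\in\mathbb C$, so it may be differentiated in $s$. See Flajolet and Odlyzko [1990].

## APPENDIX B. PROOF OF THEOREM 2

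*Step 1: A growth bound.* For $A\ge6$ and $F=\sum F_nz^n$, put

$$\|F\|=\sum_n\frac{|F_n|}{(A)_n}.$$

This norm is submultiplicative, because $(A)_j(A)_k\le(A)_{j+k}$. Constants in this step do not depend on $A$.

Let $W\in z\mathbb C[[z]]$ be any series with $\|W\|\le1$, and let $|\zeta-1|<1$. On this disc $\zeta L$ is bounded and $e^{|L|}\le C/|\zeta|$. Factor $\Phi=\zeta\Psi_0\Psi_1$, where

$$\Psi_0=\exp\Big(\frac{2\zeta}z\big(\sqrt{1-zL}-1\big)\Big),\qquad \Psi_1=\sum_{m\ge0}\frac{\zeta^m}{m!}(1-zL)^{-m/2}\,W^m\Big(\frac z{1-zL}\Big). \tag{11}$$

For $|zL|<1$ the exponent of $\Psi_0$ has modulus at most $2|\zeta L|$. By Cauchy's estimate the $n$th coefficient of $\Psi_0$ is at most $C|L|^n$. Hence $\|\Psi_0\|\le Ce^{|L|}$.

The series $W^m$ contains only powers $z^k$ with $k\ge m$. For such $k$,

$$\big\|z^k(1-zL)^{-k-m/2}\big\|=\frac1{(A)_k}\sum_i\frac{(k+m/2)_i}{(A+k)_i}\frac{|L|^i}{i!}\le\frac{e^{3|L|/2}}{(A)_k}.$$

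Thus $\|\Psi_1\|\le e^2e^{3|L|/2}$, and $\|\Phi(\cdot,\zeta)\|\le C|\zeta|^{-2}$. Cauchy's estimate on the circle $|\zeta-1|=1-1/(j+2)$ now gives

$$\|\Phi_j\|\le C(j+1)^2. \tag{12}$$

The sum in (8) therefore has norm at most

$$C\sum_{j\ge1}\frac{j^2(\frac12)_j}{(A)_j}\le\frac{C'}A.$$

Fix $A$ so large that the right side of (8) maps the unit ball into itself. Its iterates from $0$ converge coefficientwise to the solution. From now on $W$ is that solution. It satisfies $\|W\|\le1$, and (12) holds.

*Step 2: A calculus of large orders.* Let $\mathcal R$ be the set of series with $F_n=O(n!\,n^C)$ for some $C$. It contains every series of finite norm. Let $\mathcal M$ be the space of sequences of polynomial growth, modulo those that are $O(n^{-K})$ for all $K$. Define $\Delta:\mathcal R\to\mathcal M$, and two operators on $\mathcal M$, by

$$(\Delta F)_n=\frac{F_n}{(n-1)!},\qquad (zy)_n=\frac{y_{n-1}}{n-1},\qquad(\partial y)_n=-y_{n-1}.$$

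Then $\Delta$ commutes with $z$ and $\partial$, and it vanishes on convergent series.

A series in $\mathcal M$ whose terms have orders of growth tending to $-\infty$ has a unique asymptotic sum. Since $z$ lowers the order by one, all of $\mathbb C[[z]]$ acts on $\mathcal M$.

For fixed $K$,

$$\sum_{K\le k\le n-K}k!\,(n-k)!=O(n!\,n^{1-K}). \tag{13}$$

So only the two ends of a Cauchy product contribute in $\mathcal M$. It follows that $\mathcal R$ is a ring and that

$$\Delta(FG)=F\,\Delta G+G\,\Delta F. \tag{14}$$

We also have $\Delta e^W=e^W\Delta W$. To see this, write $W=P+Y$, where $P$ is a polynomial and $Y=O(z^K)$. Then

$$e^W=e^P(1+Y+YY_1),\qquad Y_1=\sum_{m\ge2}\frac{Y^{m-1}}{m!}.$$

Both $Y$ and $Y_1$ have finite norm and are $O(z^K)$. By (13), $\Delta(YY_1)=O(n^{2A+2-K})$. Apply (14), use $\Delta e^P=0$, and let $K\to\infty$.

*Step 3: A linear equation for $\Delta W$.* Let $\Phi_{m,j}$ be the coefficient of $z^m(\zeta-1)^j$ in $\Phi$. For $n\ge1$, Equation (7) says

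$$\sum_{m+j=n}(\tfrac12)_j\,\Phi_{m,2j}=0.$$

Divide by $(n-1)!$ and split the sum into three parts.

By (12) and (13), the terms with $m,j\ge K$ contribute $O(n^{C-K})$, with $C$ independent of $K$.

The terms with $j<K$ give $\sum_{j<K}(\frac12)_jz^j\Delta\Phi_{2j}$. We have $W(z/(1-zL))=\sum_i(-L)^i\partial^iW/i!$. So each $\Phi_j$ is $e^W$ times a polynomial in $z,W,\dots,\partial^jW$. By Step 2, $\Delta\Phi_j$ is obtained from $\Delta W$ by a polynomial in $\partial$ with coefficients in $\mathbb C[[z]]$. For $j=0$ this operator is $e^W=1+O(z)$.

The terms with $m<K$ are left as they are. Letting $K\to\infty$, we obtain

$$\Big(1+\sum_{k\ge1}z^kp_k(\partial)\Big)\Delta W=-S,\qquad S_n\sim\sum_{m\ge0}\frac{(\frac12)_{n-m}}{(n-1)!}\,\Phi_{m,2(n-m)}, \tag{15}$$

for some polynomials $p_k$.

*Step 4: Unbounded powers of the logarithm.* Let $\mathcal E\subset\mathcal M$ consist of the classes that have an expansion

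$$\sum_{j\ge j_0}n^{1/2-j}P_j(\log n)$$

with polynomials $P_j$. Call such a class *tame* if the degrees of the $P_j$ are bounded. We show that $S\in\mathcal E$ and that $S$ is not tame.

The coefficient of $z^m$ in $\Phi$ is $\zeta^{1-\zeta}$ times a polynomial in $\zeta$ and $L$. It is holomorphic off $(-\infty,0]$, and at $0$ it has an expansion in monomials $\zeta^iL^k$. By (F3) we may treat these monomials one at a time.

Near an integer $i\ge0$,

$$\frac1{\Gamma(-s)}=(-1)^{i+1}i!\,(s-i)+O\big((s-i)^2\big).$$

Differentiate (10) $k$ times at $s=i$, and take $N=2(n-m)$. Note also that $(\frac12)_{n-m}/(n-1)!$ equals $\pi^{-1/2}n^{1/2-m}$ times an asymptotic series in $1/n$ with constant term $1$. We find that $S\in\mathcal E$.

More precisely, the monomial $z^m\zeta^iL^k$ contributes to $\sqrt{\pi/n}\,S_n$ only terms $n^{-a}(\log n)^e$ with $a\ge m+i+1$ and $e\le k-1$. The term with equality in both is

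$$n^{-m}\,(-1)^{i+1}i!\,(2n)^{-i-1}\,k(-\log n)^{k-1}. \tag{16}$$

By (11), every monomial of $\zeta\Psi_0$ has $k=m+i-1$. Every monomial of $\zeta\Psi_0(\Psi_1-1)$ has $k<m+i-1$. Hence $e\le a-3$ always, and the terms with $e=a-3$ come from applying (16) to

$$\zeta\Psi_0=\sum_{i\ge0}\frac{\zeta^{i+1}}{i!}\Big(\frac2z\Big)^i\big(\sqrt{1-zL}-1\big)^i.$$

With $z=1/n$ and $L=-\log n$, their formal sum is

$$\frac{z^2}4\,\frac{\partial}{\partial L}\sum_{i\ge0}(i+1)\big(1-\sqrt{1-zL}\big)^i=\frac{z^2}4\,\frac{\partial}{\partial L}\,\frac1{1-zL}=\frac{z^3}{4(1-zL)^2}.$$

Therefore

$$S_n\sim\frac1{4\sqrt\pi}\sum_{j\ge0}n^{-5/2-j}Q_j(\log n), \tag{17}$$

where $Q_j$ has degree exactly $j$ and leading coefficient $(-1)^j(j+1)$. So $S$ is not tame.

The operator in (15) differs from the identity by one that lowers the order. Its Neumann series shows that $\Delta W\in\mathcal E$, with the same leading term as $-S$. This proves part (1).

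Neither $z$ nor $\partial$ increases the highest power of $\log n$. By (15) and (17), *$\Delta W$ is not tame.*

*Step 5: Linear equations force tameness.* Let $D=d/dn$. Any formal sum

$$\mathcal L=\sum_{i,k\ge0}a_{ik}\,n^{-i}D^k$$

acts on $\mathcal E$. We claim that if some $a_{ik}\ne0$ and $\mathcal Ly=0$, then $y$ is tame.

Group the terms by $d=i+k$. This gives $\mathcal L=\sum_{d\ge d_0}n^{-d}q_d(nD)$, with polynomials $q_d$ and $q_{d_0}\ne0$. Write $y=\sum_jn^{1/2-j}P_j(\ell)$ with $\ell=\log n$. The equation $\mathcal Ly=0$ says

$$q_{d_0}\Big(\tfrac12-j+\frac d{d\ell}\Big)P_j=-\sum_{i<j}q_{d_0+j-i}\Big(\tfrac12-i+\frac d{d\ell}\Big)P_i .$$

For all large $j$ we have $q_{d_0}(\frac12-j)\ne0$, so the left side has the same degree as $P_j$. Hence $\deg P_j\le\max_{i<j}\deg P_i$ for all large $j$. This proves the claim.

*Step 6: Conclusion.* On $\mathcal E$, the map $y_n\mapsto y_{n-1}$ is $e^{-D}$. Thus

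$$\partial=-e^{-D},\qquad z^d=\frac1{(n-1)\cdots(n-d)}\,e^{-dD}.$$

The binomial theorem gives

$$(\Delta T_\gamma W)_n=\sum_{i<n}\frac{(-\gamma)^i}{i!}(\Delta W)_{n-i}.$$

In particular $T_\gamma W\in\mathcal R$. The terms with $i>\sqrt n$ are negligible. Taylor's formula applied to the others yields

$$\Delta T_\gamma W=\exp(-\gamma e^{-D})\,\Delta W.$$

Suppose that a nonzero polynomial $P(z,(Y_{\alpha k}))$ vanishes at $Y_{\alpha k}=\partial^kT_{\gamma_\alpha}W$, where the $\gamma_\alpha$ are distinct. Choose $P$ of least total degree in the $Y_{\alpha k}$. This degree is positive. Let $F_{\alpha k}\in\mathbb C[[z]]$ be the value of $\partial P/\partial Y_{\alpha k}$ at the same point. By minimality, the $F_{\alpha k}$ are not all zero.

Applying $\Delta$ and using (14), we get $\mathcal L\,\Delta W=0$, where

$$\mathcal L=\sum_{\alpha,k}F_{\alpha k}(z)\,(-e^{-D})^k\exp(-\gamma_\alpha e^{-D}).$$

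This operator has the form considered in Step 5. Let $z^d$ be the lowest power occurring in the $F_{\alpha k}$. The coefficient of $n^{-d}$ in $\mathcal L$ is

$$e^{-dD}\sum_\alpha p_\alpha(e^{-D})\exp(-\gamma_\alpha e^{-D}),$$

with polynomials $p_\alpha$ that are not all zero. Distinct exponentials are linearly independent over the polynomials, so this is a nonzero entire function of $D$.

By Step 5, $\Delta W$ is tame. This contradicts Step 4. □

## APPENDIX C. PROOF OF THEOREM 3

*Step 1: Normal form.* By reflection it suffices to treat an upper threshold. In the variable $\sqrt2\int_l^xdy/\sigma(y)$, which we again call $x$, the process is $\sqrt2Z$ plus a bounded drift $\tilde\nu$. The payoff becomes

$$g_0+g_1x+\tfrac m2|x|+O(x^2e^{C|x|}),\qquad m=\frac{\sigma(l)\big(g'(l+)-g'(l-)\big)}{\sqrt2}.$$

Starting from $0$, the expected reward of $\tau\le t$ is therefore $g_0+\frac m2E|\sqrt2Z_\tau|+O(t)$, uniformly in $\tau$. Since $|Z|$ is a submartingale, the excess value at $0$ is $m\sqrt{t/\pi}+O(t)$.

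Multiply the excess value by $\exp(\frac12\int_0^x\tilde\nu)$ to remove the drift. Put $s=m/f(l+)=\sqrt{4\pi}\,\kappa$. Measure space in units of $s$, time in units of $s^2$, and value in units of $ms$. We keep the names $t$, $x$, $b$ and $f$. By (F1) we obtain a continuous $u\ge0$, nondecreasing in $t$, with

$$u_t-u_{xx}+qu=-f1_{\{u>0\}}\quad(0<x<2\delta),\qquad u(0,\cdot)=0,\qquad u(t,0)=\sqrt{t/\pi}+O(t). \tag{18}$$

Here $q$ and $f$ are smooth on $[0,2\delta]$, and $f(0)=1$. We take $\delta$ and $t$ so small that $|f-1|\le\frac14$ and $|qu|\le\frac14$.

The argument of $B$ in (9) is now $\xi=-\log\sqrt{4\pi t}$. By Remark 1 it suffices to expand $b/(2\sqrt t)$. We call a quantity *flat* if it is $O(\xi^{-N})$ for every $N$.

Extend $u$ by zero to negative times. Let $Q_d(t,x)=[t-d^2,t]\times[x-d,x+d]$, with $[x-d,x+d]\subset[0,2\delta]$. Then

$$u(t,x)>0\quad\Longrightarrow\quad\max_{Q_d(t,x)}u\ge d^2/6. \tag{19}$$

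Indeed, $u(s,y)-((y-x)^2+t-s)/6$ is a subsolution of the heat equation on $\{u>0\}$. It is positive at $(t,x)$ and nonpositive where $u=0$. So it is positive somewhere on the parabolic boundary of $Q_d$.

By (19), $u(t,\delta)=0$ for small $t$. On $\{u>0\}$ we have $u_{xx}\ge\frac12$. Hence the positivity set of $u(t,\cdot)$ in $[0,\delta]$ is $[0,b(t))$, the function $u(t,\cdot)$ decreases there, and

$$u(t,b(t)-d)\ge d^2/4\qquad(0\le d\le b(t)). \tag{20}$$

It follows that $u=O(\sqrt t)$ and $b=O(t^{1/4})$. So $f+qu=1+O(t^{1/4})$ on $[0,b(t))$.

*Step 2: An approximate threshold.* For now let $W$ be a smooth real function with $W(0)=0$, whose Taylor coefficients $w_n$ are to be chosen. Define $B_0(\xi)$ by the formula in (4), and $H$ by (5). Put $\beta(t)=2\sqrt t\,B_0(\xi)$ for small $t$. Then $\beta'=(B_0-B_0')/\sqrt t>0$. Extend $\beta$ to a bounded, smooth, nondecreasing function on $(0,\infty)$. Set

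$$G(t,x)=\frac{e^{-x^2/4t}}{\sqrt{4\pi t}},\qquad J(t,x)=\int_0^t\beta'(s)\,G(t-s,x-\beta(s))\,ds,\qquad\varphi=G-J.$$

We choose the $w_n$ so that $\varphi(t,\beta(t))$ is flat. With $z=1/\xi$, we have

$$G(t,\beta(t))=\exp\big(-W(z)-zW(z)^2/4\big).$$

The substitution $s=t\zeta^2$ gives

$$J(t,\beta(t))=\frac1{\sqrt\pi}\int_0^1(B_0-B_0')(\xi-L)\exp\Big(-\frac{(B_0(\xi)-\zeta B_0(\xi-L))^2}{1-\zeta^2}\Big)\frac{d\zeta}{\sqrt{1-\zeta^2}}.$$

For $\zeta<\frac12$ we have $\zeta B_0(\xi-L)\le0.6\,B_0(\xi)$, so that part of the integral is flat. The rest equals

$$\sqrt{\frac\xi\pi}\int_{1/2}^1e^{-\xi(1-\zeta)/(1+\zeta)}\;\partial_\zeta(\zeta H)\;e^{-(1-\zeta)H_1}\,\frac{d\zeta}{\sqrt{1-\zeta^2}},$$

where

$$H_1=\frac1{z(1+\zeta)}\Big[\Big(\frac{H(z,1)-\zeta H(z,\zeta)}{1-\zeta}\Big)^2-1\Big].$$

The function $H_1$ is smooth up to $z=0$ and $\zeta=1$, because $H(0,\zeta)=1$.

The coefficient of $z^n$ in $H$ involves only $w_1,\dots,w_{n-1}$, and that in $H_1$ involves only $w_1,\dots,w_n$. In Watson's lemma each factor $1-\zeta$ contributes a factor $z$. Hence

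$$J(t,\beta(t))\sim1+\sum_{n\ge1}J_nz^n,$$

where $J_n$ depends only on $w_1,\dots,w_{n-1}$. The coefficient of $z^n$ in $G(t,\beta(t))$ is $-w_n$ plus a function of earlier coefficients.

We can therefore choose the $w_n$ successively so that the two expansions agree. Borel's lemma supplies a smooth $W$ with these coefficients. Then

$$\omega(t)=\sup_{s\le t}|\varphi(s,\beta(s))|$$

is flat.

We claim that for small $t$,

$$|\varphi|\le2\omega(t)\,G\le4\omega(t)\quad\text{for }x\ge\beta(t),\qquad\qquad\varphi\ge-\omega(t)\quad\text{for all }x. \tag{21}$$

To the right of the curve $x=\beta(t)$, both $G$ and $J$ solve the heat equation and vanish initially. They are bounded by their values on the curve, which tend to $1$. The maximum principle gives the first claim.

For the second, let $J_a$ be the integral defining $J$, restricted to $s>a>0$. The function $J_a-G$ is bounded and continuous from time $a$ on, and solves the heat equation off the curve. It is negative at time $a$, and is at most $\omega(t)$ on the curve up to time $t$. Apply the maximum principle and let $a\to0$.

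*Step 3: Identification of the series.* Fix $x_0>1+\sup\beta$. The Laplace transform of $G(\cdot,x)$ at $\lambda^2$ is $e^{-\lambda|x|}/2\lambda$. Therefore

$$1-\int_0^\infty\beta'(s)\,e^{-\lambda^2s+\lambda\beta(s)}\,ds=2\lambda e^{\lambda x_0}\int_0^\infty e^{-\lambda^2t}\varphi(t,x_0)\,dt.$$

Split the last integral at $t=\lambda^{-1/2}$. By (21) and the boundedness of $\varphi(\cdot,x_0)$, the right side has modulus at most $2\omega(\lambda^{-1/2})+O(e^{\lambda x_0-\lambda^{3/2}})$. An integration by parts shows that (3) holds for $\beta$, with error $O((\log\lambda)^{-N})$ for all $N$.

Put $\lambda=\sqrt{4\pi\eta}\,e^\eta$ and $s=\eta\zeta^2/\lambda^2$, so that $\xi(s)=\eta-L$. The left side of (3) becomes

$$\sqrt{\frac\eta\pi}\int_0^\infty\zeta\exp\big(-\eta-\eta\zeta^2+\lambda\beta(s)\big)\,d\zeta.$$

On $[\frac12,2]$ the integrand is $e^{-\eta(\zeta-1)^2}\Phi(1/\eta,\zeta)$.

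For $\zeta\le\frac12$ we have $\beta'(s)>\lambda$. The exponent is then increasing in $\zeta$, so it is at most $-\eta/4+O(1)$. For $\zeta\ge2$ we have $\beta(s)\le2\sqrt s\,B_0(\eta)$, so the exponent is at most $-\eta(\zeta-1)^2+O(\zeta)$. Both tails are exponentially small.

Laplace's method now gives (7). Thus the $w_n$ are those of Proposition 1.

*Step 4: Comparison with the true threshold.* Put

$$U(t,x)=\int_0^t\varphi(s,x)\,ds=\int_0^tG(s,x)\,ds-\int_0^t\!\!\int_0^{\beta(s)}G(t-s,x-y)\,dy\,ds.$$

For $x>0$ we have $U_t-U_{xx}=-1_{\{x<\beta(t)\}}$. Also $U(t,0)=\sqrt{t/\pi}+O(t)$.

Fix a small $t_1$, write $\omega=\omega(t_1)$, and work on $[0,t_1]\times[0,\delta]$. By (21), $U\ge-\omega t_1$ everywhere, and $|U|\le4\omega t_1$ for $x\ge\beta(t)$. There are two cases.

- Where $u-U>4\omega t_1$, we have $u>0$. Hence $(\partial_t-\partial_x^2)(u-U)\le Ct_1^{1/4}$.
- Where $U-u>4\omega t_1$, we have $x<\beta(t)$. Hence $(\partial_t-\partial_x^2)(U-u)\le Ct_1^{1/4}$.

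Moreover $|u-U|$ is zero at $t=0$, at most $Ct_1$ at $x=0$, and at most $4\omega t_1$ at $x=\delta$. The maximum principle gives, for every $\lambda>0$,

$$|u-U|\le4\omega t_1+Ct_1^{1/4}t+Ct_1e^{\lambda^2t-\lambda x}.$$

Take $\lambda=\beta(t_1)/(4t_1)$. Then

$$|u-U|\le\omega_1t_1\qquad\text{for }t\le t_1,\quad\beta(t_1)/2\le x\le\delta, \tag{22}$$

where $\omega_1=4\omega+Ct_1^{1/8}$ is flat. Put $d=10\sqrt{\omega_1t_1}$.

Suppose that $b(t_1)>\beta(t_1)+d$. On $Q_d(t_1,\beta(t_1)+d)$ we have $u\le2\omega_1t_1<d^2/6$. This contradicts (19).

Suppose that $b(t_1)<\beta(t_1)-3d$. On $Q=Q_d(t_1,\beta(t_1)-2d)$ we have $u=0$, so $|U|\le\omega_1t_1$. Since $\beta'=O(\sqrt{\xi/t})$, the curve moves by less than $d$ in time $d^2$. Thus $U_t-U_{xx}=-1$ throughout $Q$. The argument for (19) shows that $U$ oscillates by at least $d^2/3$ on $Q$, which is again a contradiction.

Therefore $(b-\beta)/\sqrt t$ is flat.

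*Step 5: Derivatives.* Fix a small $t_1$, and let $\xi=\xi(t_1)$ and $R=\sqrt{t_1}/\xi$. By (22), $u\le t_1G(t_1,\beta(t_1)-3R)+t_1\le Ct_1$ on $Q_{2R}(t_1,b(t_1))$.

For $0<h\le R^2$, put

$$v_h(t,x)=\frac{u(t,x)-u(t-h,x)}h\ge0.$$

By (18) and monotonicity in $t$, this is a subsolution of $\partial_t-\partial_x^2+q$. Its integral in $t$ telescopes, so its average over $Q_{2R}$ is at most $Ct_1/R^2=C\xi^2$. By (F2), $v_h\le C\xi^2$ on $Q_R$.

Also $v_h$ vanishes on the line $x=b(t_1)$ for $t\le t_1$. Comparison with an error-function barrier gives

$$v_h(t_1,b(t_1)-d)\le C\xi^3t_1^{-1/2}\,d\qquad(0\le d\le R). \tag{23}$$

Take $d=b(t_1)-b(t_1-h)$, which is at most $R$ by Step 4. By (20) the left side of (23) is then at least $d^2/4h$. So $b$ is locally Lipschitz, with $b'\le C\xi^3t^{-1/2}$. Letting $h\to0$ shows that $u_t$ also satisfies (23).

Put $v(t,y)=u_t(t,b(t)-y)$ for $y>0$. Then

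$$v_t=v_{yy}-b'v_y-q(b-y)\,v,\qquad v(t,0)=0.$$

Rescale about $t_1$, with space unit $R_1=\sqrt{t_1}\,\xi^{-4}$ and time unit $R_1^2$. On a unit cylinder, $v$ and the rescaled speed of $b$ are bounded uniformly in $t_1$. So is each derivative of the rescaled functions $q$ and $f$.

We now use the bootstrap of Schaeffer [1976] (see also Bayraktar and Xing [2009]). The boundary $L^p$ estimate makes $v_y$ Hölder continuous up to $y=0$. Differentiating (18) in $t$, in the sense of distributions, gives the Stefan condition

$$f(b)\,b'=v_y(t,0).$$

This condition keeps its form under the rescaling. Hence $b'\in C^{\alpha/2}$ for some $\alpha\in(0,1)$.

Whenever $b'\in C^{(k+\alpha)/2}$, the Schauder estimate gives $v\in C^{k+2+\alpha,\,(k+2+\alpha)/2}$ on a smaller cylinder. The Stefan condition then gives $b'\in C^{(k+1+\alpha)/2}$. All these bounds are uniform in $t_1$.

Scaling back, $b$ is smooth, and

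$$|b^{(k)}(t)|\le C_k\,t^{1/2-k}\,\xi^{8k}\qquad(k\ge1). \tag{24}$$

Since $u_{xx}=u_t+qu+f$, the function $u$ is also smooth up to the curve $x=b(t)$ from the left.

As a function of $\xi$, the difference $(b-\beta)/(2\sqrt t)$ is flat. By (24), each of its derivatives grows at most polynomially. On unit intervals we have the interpolation inequality

$$\|F'\|_\infty\le C\big(\|F\|_\infty+\|F\|_\infty^{1/2}\|F''\|_\infty^{1/2}\big).$$

By induction, every derivative is flat. Since $\beta/(2\sqrt t)=B_0$ has the differentiable expansion $\hat B$, so does $b/(2\sqrt t)$. □

## APPENDIX D. PROOF OF THEOREM 5

We use the normal form (18). Write $O^*(t^a)$ for a smooth function whose $k$th derivative is $O(t^{a-k}\xi^{N_k})$ for every $k\ge0$ and some $N_k$. By Appendix C, $b=O^*(t^{1/2})$.

Let $h_j(t)=\partial_x^ju(t,b(t)-)$. Then $h_0=h_1=0$ and $h_2=f(b)$. Differentiating along the curve gives

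$$h_{j+2}=h_j'-b'h_{j+1}+\partial_x^j(qu+f)\big|_{x=b(t)}.$$

Define polynomials in the derivatives of $b$ by $p_1=0$, $p_2=1$ and $p_{j+2}=p_j'-b'p_{j+1}$. Give $b^{(k)}$ the weight $2k-1$. Induction shows three things:

- $p_j$ is homogeneous of weight $j-2$;
- $p_{2k+1}$ is $-b^{(k)}$ plus a polynomial in $b',\dots,b^{(k-1)}$, and $p_{2k+2}$ involves no derivative beyond $b^{(k)}$;
- $h_j=p_j+O^*(t^{(3-j)/2})$.

The original $V-g$ is obtained from $u$ by a smooth change of $x$, a positive smooth factor and a rescaling of time. So on the threshold, for $j\ge3$,

$$\partial_x^jV=C_jp_j+O^*(t^{(3-j)/2}),\qquad C_j\ne0.$$

Suppose that a nonzero polynomial in $\partial_x^3V,\dots,\partial_x^{2n+1}V$ vanishes on the region. By continuity it vanishes on the threshold. Give $\partial_x^jV$ the weight $j-2$, and let $P$ be the homogeneous part of highest weight, say $d$. Then for some $N$,

$$P(C_3p_3,\dots,C_{2n+1}p_{2n+1})=O(t^{(1-d)/2}\xi^N).$$

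By the triangular form of the $p_{2k+1}$, the left side is a nonzero polynomial in $b',\dots,b^{(n)}$, homogeneous of weight $d$. Substituting $b=2\sqrt t\,B(\xi)$ turns it into $t^{-d/2}P_0(B,B',\dots,B^{(n)})$ for a nonzero polynomial $P_0$.

Thus $P_0(B,\dots,B^{(n)})$ is flat. By Theorem 3, $P_0(\hat B,\dots,\hat B^{(n)})=0$. As in the proof of Theorem 4, this contradicts Theorem 2. □

## REFERENCES

- BARLES, G., BURDEAU, J., ROMANO, M., AND SAMSOEN, N. 1995. Critical stock price near expiration. *Math. Finance* 5, 77–95.
- BAYRAKTAR, E. AND XING, H. 2009. Analysis of the optimal exercise boundary of American options for jump diffusions. *SIAM J. Math. Anal.* 41, 825–860.
- BENDER, E. A. 1975. An asymptotic expansion for the coefficients of some formal power series. *J. London Math. Soc. (2)* 9, 451–458.
- BENSOUSSAN, A. AND LIONS, J.-L. 1982. *Applications of Variational Inequalities in Stochastic Control*. North-Holland.
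- BORINSKY, M. 2018. Generating asymptotics for factorially divergent sequences. *Electron. J. Combin.* 25, 4, P4.1.
- CHEN, X. AND CHADAM, J. 2007. A mathematical analysis of the optimal exercise boundary for American put options. *SIAM J. Math. Anal.* 38, 1613–1641.
- CHEVALIER, E. 2005. Critical price near maturity for an American option on a dividend-paying stock in a local volatility model. *Math. Finance* 15, 439–463.
- CHRISTENSEN, S. AND FISCHER, S. 2023. A new integral equation for Brownian stopping problems with finite time horizon. *Stochastic Process. Appl.* 162, 338–360.
- ÉCALLE, J. 1981. *Les fonctions résurgentes*. Publications Mathématiques d'Orsay.
- FLAJOLET, P., GERHOLD, S., AND SALVY, B. 2005. On the non-holonomic character of logarithms, powers, and the $n$th prime function. *Electron. J. Combin.* 11, 2, A2.
- FLAJOLET, P. AND ODLYZKO, A. 1990. Singularity analysis of generating functions. *SIAM J. Discrete Math.* 3, 216–240.
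- GAPEEV, P. V. AND PESKIR, G. 2004. The Wiener sequential testing problem with finite horizon. *Stoch. Stoch. Rep.* 76, 59–75.
- GOODMAN, J. AND OSTROV, D. N. 2002. On the early exercise boundary of the American put option. *SIAM J. Appl. Math.* 62, 1823–1835.
- GUO, X. 2002. An optimal strategy for sellers in an online auction. *ACM Trans. Internet Technol.* 2, 1, 1–13.
- KNESSL, C. 2001. A note on a moving boundary problem arising in the American put option. *Stud. Appl. Math.* 107, 157–183.
- LIEBERMAN, G. M. 1996. *Second Order Parabolic Differential Equations*. World Scientific.
- RUBEL, L. A. 1989. A survey of transcendentally transcendental functions. *Amer. Math. Monthly* 96, 777–788.
- SCHADNER, W. 2026. An explicit solution to Black–Scholes implied volatility. arXiv:2604.24480.
- SCHAEFFER, D. G. 1976. A new proof of the infinite differentiability of the free boundary in the Stefan problem. *J. Differential Equations* 20, 266–269.
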